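# The Price of Delay in High Frequency Bandit Problems with Smoothly Changing Rewards

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Motivating Applications
3. Preliminary Work
4. The Delayed Model
   - 4.1 Lower Bounds
   - 4.2 A Look-Ahead Allocation Policy
   - 4.3 Fixed Delays and Analytic Rewards
5. Comparisons

## 1 Introduction

In a bandit problem an agent repeatedly plays one of $M$ machines and sees a noisy reward from that machine alone. The regret of an allocation policy is the expected reward it loses by not always playing the best machine. Robbins (1952) posed the problem for fixed reward distributions, and Lai and Robbins (1985) found the optimal growth of regret in that case.

Sadler (2009) studied a dynamic version. Time runs over $[0,1]$, machine $i$ has expected reward $f_i(t)$, and the agent acts $N$ times. The $f_i$ have Hölder smoothness $\beta$ and satisfy a margin condition with exponent $\alpha$, as in the covariate model of Rigollet and Zeevi (2010). The question is how much a high sampling frequency $N$ is worth.

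Without a margin condition, the answer is now known. Besbes et al. (2014) and Krishnamurthy and Gopalan (2021) obtained the rate $N^{2/3}$ for rewards of bounded variation and for Lipschitz rewards. Jia et al. (2023) and Suk (2024) established the rate $N^{(\beta+1)/(2\beta+1)}$ under higher smoothness.

These results assume that rewards are seen at once. Sadler notes that outcomes often arrive late, and that his model may then exaggerate the gains from sequential allocation. The issue is most serious at high frequency, because a delay of $\tau$ units of time lasts $N\tau$ rounds.

Existing work on delay suggests a simple correction. In the static problem, delay adds a separate term to the regret (Joulani et al., 2013). In the adversarial problem, the optimal regret is of the order of the undelayed bandit regret plus the delayed full information regret (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020). Vernade et al. (2020) combine delay with abrupt changes, but rely on intermediate signals. For smoothly changing rewards, the additive rule would predict regret $N^{(\beta+1)/(2\beta+1)}+N\tau^\beta$.

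We show that the additive rule fails, and we find what replaces it. Without delay, a precise comparison is needed only when machines are nearly tied for best, and sampling them is then almost free. With delay, those samples must be drawn $\tau$ earlier, when the machines concerned may still be clearly inferior.

**Finite Smoothness**

Theorem 6 gives the minimax regret after an initial period of length $2\tau$, up to logarithmic factors. It covers every $\beta\ge1$, $0\le\alpha\le1$, $\tau\le 1/8$ and fixed $M$. With three or more machines and no margin condition, the regret is

$$N^{\frac{\beta+1}{2\beta+1}}+N\tau^\beta+\tau N^{2/3}.$$

With two machines, the last term is replaced by a maximum over the possible orders of contact between the reward curves. The new term can dominate exactly when $\beta>4$ for three or more machines, and exactly when $\beta>8$ for two. When the curves cross transversally, it can dominate for every $\beta>1$.

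**Analytic Rewards**

Theorem 9 holds $\tau>0$ fixed and lets $N$ grow. For rewards that are bounded and analytic in a strip of half-width $\rho$, the optimal long-run regret per unit of time is

$$N^{\frac{2}{2+\omega}+o(1)},\qquad \omega=\frac2\pi\arcsin e^{-\pi\tau/(2\rho)}.$$

This exceeds the full information regret by a power of $N$. Without delay the exponent is at most $1/2$, and any positive delay raises it above $2/3$.

Chapter 2 describes applications, and Chapter 3 develops the tools. Chapter 4 introduces the delayed model and proves both theorems. Chapter 5 compares the resulting rates.

## 2 Motivating Applications

We revisit the three applications considered by Sadler (2009).

### 2.1 Market Learning

A market maker learns the profit on a trade only after unwinding the position. When one spread is about to overtake another, the time to switch must be inferred from trades made while the new spread was still unprofitable. At an ordinary crossing, this advance experimentation costs about $\sqrt{N\tau}$.

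### 2.2 Treatment Allocation

Suppose that a standard treatment is losing efficacy and two similar replacements are available. To know which replacement is better at the moment of switching, we must have tried them $\tau$ earlier, when both trailed the standard by about $\tau$. Resolving a difference $\epsilon$ in advance then costs $\tau/\epsilon^2$. Leaving it unresolved costs $\epsilon$ for each of about $N\tau$ patients.

The two costs balance at $\tau N^{2/3}$. The exponent is familiar from partial monitoring, where information must also be purchased (Bartók et al., 2014). Section 4.1 makes this calculation rigorous.

### 2.3 Marketing

Purchases follow advertisements with a lag that does not shrink as traffic grows. Under finite smoothness, the worst-case loss per customer then stays bounded away from zero. If responses are analytic in time, additional traffic does compensate for the lag, at the rate found in Section 4.3.

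## 3 Preliminary Work

Fix $\beta\ge1$, $0\le\alpha\le1$, $L,C_0>0$ and $M\ge2$, and put $k=\lceil\beta\rceil-1$. The *rounds* are the times $1/N,2/N,\dots,1$. Rewards are independent and lie in $[0,1]$.

Each $f_i:[0,1]\to[0,1]$ satisfies the smoothness condition

$$|f_i^{(l)}|\le L\quad(1\le l\le k),\qquad |f_i^{(k)}(s)-f_i^{(k)}(t)|\le L|s-t|^{\beta-k}.$$

In particular, it is $L$-Lipschitz. Each *difference* $g=f_i-f_j$ satisfies the margin condition

$$\lambda\{t:0<|g(t)|\le\delta\}\le C_0\delta^\alpha\qquad(\delta>0),$$

where $\lambda$ is Lebesgue measure. This is no restriction when $\alpha=0$ and $C_0\ge1$.

Define the effective exponents

$$(a,b)=\begin{cases}(\alpha,\beta)&\text{if }\alpha\beta\le1,\\[2pt] \big(1/\lfloor1/\alpha\rfloor,\ \lfloor1/\alpha\rfloor\big)&\text{if }\alpha\beta>1.\end{cases}$$

In both cases $\alpha\le a\le1$, $1\le b\le\beta$ and $ab\le1$.

The constants $c,C>0$ depend only on the fixed parameters and may change from line to line. We write $x\lesssim y$ for $x\le C(\ln N)^Cy$, and we take $N$ sufficiently large throughout.

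We begin with the estimator used for forecasting.

**Lemma 1.** *Cut an interval $B$ of length $h$ into $2k+1$ equal pieces. Play machine $i$ at $\nu$ predetermined rounds in each odd-numbered piece. There is a unique polynomial $\hat f_i$ of degree at most $k$ whose averages over these $k+1$ groups of rounds equal the observed averages. If $W\supset B$ is an interval of length at most $Ah$, then with probability at least $1-CN^{-8}$,*

$$\sup_W|\hat f_i-f_i|\le CA^\beta\Big(\sqrt{\ln N/\nu}+h^\beta\Big).$$

*Proof.* Suppose a polynomial of degree at most $k$ has all its group averages in $[-\delta,\delta]$. By continuity, it takes a value in that range somewhere in each odd piece. These points are at least $h/(2k+1)$ apart, so Lagrange's formula bounds the polynomial by $CA^k\delta$ on $W$. The case $\delta=0$ gives existence and uniqueness.

Let $p$ be the Taylor polynomial of $f_i$ at a point of $B$. Its error is at most $Ch^\beta$ on $B$ and $C(Ah)^\beta$ on $W$. By Hoeffding's inequality, with the stated probability every observed average is within $2\sqrt{\ln N/\nu}$ of its mean. Apply the first paragraph to $\hat f_i-p$. ∎

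The next estimate is classical (see Carbery et al., 1999).

**Lemma 2.** *Suppose $m\ge1$ and $|g^{(m)}|\ge\mu>0$ on an interval. The points of that interval with $|g|\le\delta$ can be covered by $m$ intervals of length $C_m(\delta/\mu)^{1/m}$.*

*Proof.* If $m+1$ such points are pairwise at least $u$ apart, their divided difference gives $\mu\le(m+1)!\,\delta u^{-m}$. So for $u=2((m+1)!\,\delta/\mu)^{1/m}$, a maximal $u$-separated subset has at most $m$ points. ∎

We now break a difference into pieces on which one derivative is large. The decomposition is of the kind used by Fefferman and Phong (1978), and the margin condition counts the pieces.

**Lemma 3.** *Let $g$ be a difference. The set $\{g\ne0\}$ is covered by intervals, called cells, with the following properties. Each cell has a size $r\in\{1,\frac12,\frac14,\dots\}$ and an integer order $0\le m\le\min(k,b)$. Within distance $c_1r$ of the cell, where $c_1>0$ is a constant,*

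$$|g^{(l)}|\le Cr^{\beta-l}\quad(0\le l\le k),\qquad |g^{(m)}|\ge cr^{\beta-m}.\tag{1}$$

*At most $Cr^{ab-1}$ cells have size $r$. If $\alpha\beta>1$, then all cells have size $1$, and either $g\equiv0$ or*

$$\lambda\{|g|\le\delta\}\le C\delta^{1/b}\qquad(\delta>0).\tag{2}$$

*In particular, the margin condition always holds with exponent $a$.*

*Proof.* Put $L'=\max(1,2L)$ and

$$d(t)=\max_{0\le l\le k}|g^{(l)}(t)/L'|^{1/(\beta-l)}\in[0,1].$$

Suppose $r/2<d(t)\le r$ and $|s-t|\le\eta r$ with $\eta\le1$. Taylor's theorem gives

$$|g^{(l)}(s)-g^{(l)}(t)|\le C\eta^{\beta-k}r^{\beta-l}.$$

So for small $c_1$, (1) holds within distance $2c_1r$ of $t$, with $m$ the index attaining $d(t)$.

For each $r$, choose a maximal $c_1r$-separated subset of $\{r/2<d\le r\}$. The $c_1r$-neighborhoods of its points are the cells of size $r$. They have length at least $c_1r$ and bounded overlap. On each of them $|g|\le Cr^\beta$, and $g$ has at most $m$ zeros by Rolle's theorem. The margin condition therefore allows at most $Cr^{\alpha\beta-1}$ of them. This settles the case $\alpha\beta\le1$.

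Now let $\alpha\beta>1$. The same count excludes all small sizes, so the continuous function $d$ is either identically zero or bounded below by a constant. In the second case $g$ has finitely many zeros.

Assume this second case, and fix $t$. Put $\epsilon=\max_{l\le b}|g^{(l)}(t)|$ and $\gamma=\min(b+1,\beta)$, noting that $b\le k$ and $\alpha\gamma>1$. Within distance $u\le1/2$ of $t$ we have $|g|\le C(\epsilon+u^\gamma)$. The margin condition gives

$$u\le C(\epsilon+u^\gamma)^\alpha .$$

Taking $u$ to be a small constant shows that $\epsilon\ge c$. By the uniform continuity of the derivatives, we may replace the cells by at most $C$ intervals that cover $[0,1]$ and satisfy (1) with $r=1$ and $m\le b$. Lemma 2 then gives (2). ∎

Write $G_W=\sup_W|g|$.

**Lemma 4.** *Let $g$ be a difference.*

*(i) The sum of $|g(t)|$ over the rounds with $|g(t)|\le\delta$ is at most $C(N\delta^{1+a}+1)$.*

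*(ii) Suppose $\delta\ge u^\beta$. For disjoint intervals $W$ of length at least $u$ with $G_W\le\delta$, we have $\sum_WG_W\le C\delta^{1+a}/u$.*

*Proof.* (i) Rounds with $|g|\le2L/N$ contribute at most $2L$. Around each remaining round, $0<|g|\le2\delta$ within distance $1/(2N)$. There are thus at most $CN\delta^a$ remaining rounds.

(ii) If $G_W>0$, a maximizer of $|g|$ on $W$ lies in a cell of size $r\ge cG_W^{1/\beta}$. There are finitely many zeros within $c_1r$ of that cell. Hence the measure of $W\cap\{0<|g|\le\delta\}$ is at least

$$c\min\big(u,G_W^{1/\beta}\big)\ge cu\,G_W/\delta.$$

Sum over $W$ and apply the margin condition. ∎

Call an interval $W$ *critical* for $g$ if

$$G_W\ge\max\Big\{2\inf_W|g|,\ \ C_1|W|^\beta,\ \ 1/N\Big\},$$

where $C_1$ is a sufficiently large constant. Assign each critical interval to a cell containing a maximizer of $|g|$ on $W$. The size $r$ of that cell satisfies $Cr^\beta\ge G_W$.

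**Lemma 5.** *(i) In any family of disjoint critical intervals, at most $C\ln N$ are assigned to one cell.*

*(ii) If $W$ is assigned to a cell of size $r$, then $|W|\le r$, and for some integer $1\le m\le b$,*

$$G_W\le Cr^{\beta-m}|W|^m,\qquad \inf_W|g^{(m)}|\ge c\,G_W|W|^{-m}.$$

*Proof.* We have $|W|\le(C/C_1)^{1/\beta}r$, so for large $C_1$ the bounds (1) hold throughout $W$. Let $m_0$ be the order of the cell. If $m_0=0$, then $|g|\ge cr^\beta$ on $W$ while $g$ varies by at most $Cr^{\beta-1}|W|$. For large $C_1$ this contradicts $G_W\ge2\inf_W|g|$. Thus $m_0\ge1$.

(i) By Rolle's theorem, the neighborhood of the cell splits into at most $2m_0$ intervals on which $|g|$ is monotone. So $\ln\max(|g|,1/(2N))$ has total variation at most $C\ln N$ there. Each critical interval accounts for at least $\ln2$.

(ii) Put $A_l=(2|W|)^l\sup_W|g^{(l)}|$, and let $m$ maximize $A_l$ over $1\le l\le m_0$. Then

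$$\inf_W|g^{(m)}|\ge c\sup_W|g^{(m)}|.$$

For $m=m_0$ this follows from (1). For $m<m_0$, the inequality $A_{m+1}\le A_m$ shows that $g^{(m)}$ varies on $W$ by at most half its supremum. Finally, criticality gives $G_W\le A_1\le A_m\le Cr^{\beta-m}|W|^m$. Both claims follow. ∎

## 4 The Delayed Model

Let $0\le\tau\le1/8$, with $N\tau$ an integer. The machine $I_t$ played in round $t$ may depend only on rewards drawn before time $t-\tau$ and on independent randomization. The *loss* in that round is $\max_if_i(t)-f_{I_t}(t)$.

No policy has any information at the start. This blind period is paid for only once, however long the agent operates, so we leave it out. We define regret as the expected total loss in the rounds $t>2\tau$. Let $R^*$ be the smallest regret that a policy can guarantee over all problems satisfying the assumptions of Chapter 3.

Put

$$R_1=N^{1-\frac{b(1+a)}{2b+1}},\qquad R_2=N\tau^{\beta(1+a)},$$

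and, with $m$ ranging over integers,

$$R_3=\begin{cases}\displaystyle\max_{1\le m\le b}\ \big(N^2\tau^{m+1}\big)^{\frac m{3m+1}}&\text{if }M=2,\\[10pt] \min\Big\{\tau N^{2/3},\ \big(N^2\tau^{1+a}\big)^{\frac1{3+a}}\Big\}&\text{if }M\ge3.\end{cases}$$

These are the cost of noise, the cost of forecasting, and the cost of buying information in advance.

**Theorem 6.** *Uniformly in $\tau$,*

$$R^*\le C(\ln N)^C\,(R_1+R_2+R_3).$$

*If $C_0$ exceeds a constant depending only on $\alpha,\beta,L,M$, then also*

$$R^*\ge c\,(R_1+R_2+R_3).$$

When $M\ge3$ and $\alpha\beta\le1$, we may replace $R_3$ by $\tau N^{2/3}$. Indeed, the other entry of the minimum is smaller only if $\tau>N^{-\alpha/3}$, and in that case

$$R_2\ge N\tau^{\beta+1}\ge\tau N^{2/3}.\tag{3}$$

### 4.1 Lower Bounds

We use a standard two-point inequality, counting only the rewards that arrive in time.

**Lemma 7.** *Consider two problems, $+$ and $-$, with Bernoulli rewards. Suppose they differ only in machine 1, whose expectations $f_1^\pm$ lie in $[\frac14,\frac34]$. Let $T$ be a set of rounds, none later than $t_1$. Suppose that throughout $T$, machine 1 leads all others by at least $\epsilon$ in problem $+$ and trails the best by at least $\epsilon$ in problem $-$. For any policy, the expected losses on $T$ in the two problems sum to at least $\frac12\epsilon|T|e^{-\mathcal K}$, where*

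$$\mathcal K=6\,\mathbb E^-\sum_{t<t_1-\tau}\mathbf 1\{I_t=1\}\big(f_1^+(t)-f_1^-(t)\big)^2 .$$

*Proof.* The divergence between Bernoulli laws with means $p,q\in[\frac14,\frac34]$ is at most $6(p-q)^2$. By the chain rule, $\mathcal K$ bounds the divergence between the two laws of the information available at $t_1$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives

$$\mathbb P^-(I_t=1)+\mathbb P^+(I_t\ne1)\ge\tfrac12e^{-\mathcal K}$$

for each $t\in T$. Sum over $T$. ∎

Suppose in addition that $T\subset(\frac14,1]$, that the two problems agree on $[0,\frac14]$, and that $|f_1^+-f_1^-|\le C\epsilon$. Suppose also that in problem $-$, machine 1 trails by at least $\Gamma$ before time $t_1-\tau$. Then a policy with regret at most $\Gamma/\epsilon^2$ in problem $-$ has $\mathcal K\le C$. Consequently

$$R^*\ge c\min\{\Gamma/\epsilon^2,\ \epsilon|T|\}.\tag{4}$$

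*Proof of the lower bound in Theorem 6.* We always take $f_2\equiv\frac12$ and $f_1=\frac12+\kappa g$. The constant $\kappa$ is small enough to ensure the smoothness condition and values in $[\frac14,\frac34]$. Unused machines have distinct constant expectations in $[0,\frac18]$.

Let $\psi(x)=(1-x^2)_+^\beta$. Let $\chi$ be a fixed nondecreasing $C^\infty$ function equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,1]$.

*Step 1: $R_1$ and $R_2$ when $\alpha\beta\le1$.* This is the usual construction for margin problems (Audibert and Tsybakov, 2007; Rigollet and Zeevi, 2010). Put $h=\max(\tau,N^{-1/(2\beta+1)})$. Place $K=\lceil h^{\alpha\beta-1}/2\rceil$ adjacent intervals of length $h$ in $[\frac14,1]$, with centers $x_j$, and let

$$g(t)=\sum_{j=1}^K\xi_jh^\beta\,\psi\big(2(t-x_j)/h\big),\qquad \xi_j=\pm1.$$

The margin condition holds because

$$\lambda\{0<|g|\le\delta\}\le CKh\min(1,\delta^{1/\beta}/h)\le C\delta^\alpha.$$

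Flip one sign, and apply Lemma 7 to the middle half of its interval. If $h=\tau$, then $\mathcal K=0$. Otherwise $\mathcal K\le CNh^{2\beta+1}=C$. Averaging over all signs gives

$$R^*\ge cK\cdot Nh\cdot h^\beta\ge cNh^{\beta(1+\alpha)}=c\max(R_1,R_2).$$

In the remaining steps, $t_1$ is a fixed round in $[\frac58,\frac34]$. An interval $[t_1-u,t_1]$ then contains at least $Nu$ rounds.

*Step 2: contact of order $m$.* For an integer $1\le m\le b$ and small $\epsilon>0$, let

$$g^\pm(t)=-(t_1-t)^m\pm\epsilon\chi(t).$$

The $m$th derivative has modulus at least $\frac12$. Lemma 2 gives the margin condition with exponent $1/m\ge\alpha$.

On $[t_1-(\epsilon/2)^{1/m},t_1]$ we have $\pm g^\pm\ge\epsilon/2$. Before $t_1-\tau$ we have $g^-\le-\max(\tau^m,\epsilon)$. By (4),

$$R^*\ge c\min\Big\{\frac{\max(\tau^m,\epsilon)}{\epsilon^2},\ N\epsilon^{1+1/m}\Big\}.$$

The choice $\epsilon=(\tau^m/N)^{m/(3m+1)}$ gives $c(N^2\tau^{m+1})^{m/(3m+1)}$. This proves the bound $cR_3$ for $M=2$. The choice $m=b$ and $\epsilon=N^{-b/(2b+1)}$ gives $cN^{b/(2b+1)}$, which is $cR_1$ when $\alpha\beta>1$.

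*Step 3: $R_2$ when $\alpha\beta>1$.* Let

$$g^\pm(t)=-(t_1-t)^b\pm\eta\,(t-t_1+\tau)_+^\beta.$$

Since $b<\beta$, a small constant $\eta$ keeps the modulus of the $b$th derivative above $\frac12$. The margin condition again follows from Lemma 2.

The problems agree before $t_1-\tau$, so $\mathcal K=0$. With $\epsilon=\eta(\tau/2)^\beta$, we have $\pm g^\pm\ge\epsilon/2$ on $[t_1-(\epsilon/2)^{1/b},t_1]$. Lemma 7 gives $R^*\ge cN\epsilon^{1+1/b}\ge cR_2$.

*Step 4: $R_3$ when $M\ge3$.* If $\alpha\beta>1$, use the functions $g^\pm$ of Step 2 with $m=b$. Otherwise use

$$g^\pm(t)=\pm\epsilon\,\psi\big(4(t-t_1)/\epsilon^\alpha\big).$$

These bumps have bounded smoothness constants because $\epsilon^{1-\alpha\beta}\le1$. They satisfy the margin condition because $\epsilon^\alpha\min(1,(\delta/\epsilon)^{1/\beta})\le\delta^\alpha$. In both cases $g^-\le0$ on $[0,t_1]$, and $\pm g^\pm\ge c\epsilon$ on $[t_1-c\epsilon^a,t_1]$.

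Add a declining incumbent

$$f_3(t)=\tfrac12+\kappa'(t_1-\tau/2-t),$$

where $\kappa'$ is a small constant. Reduce $\kappa$ until $f_1^\pm$ is $(\kappa'/2)$-Lipschitz. Then $f_3-f_1^\pm$ and $f_3-f_2$ decrease at rate at least $\kappa'/2$, so both satisfy the margin condition.

Before $t_1-\tau$, machine 1 trails by at least $\kappa'\tau/2$ in problem $-$. From $t_1-\tau/2$ onward, $f_3\le\frac12$. Applying (4) to the interval $[t_1-\min(c\epsilon^a,\tau/2),t_1]$ gives

$$R^*\ge c\min\{\tau/\epsilon^2,\ N\tau\epsilon,\ N\epsilon^{1+a}\}.$$

For $\epsilon=\max\{N^{-1/3},(\tau/N)^{1/(3+a)}\}$, the first entry is the smallest and equals $R_3$. ∎

### 4.2 A Look-Ahead Allocation Policy

The policy starts from the adaptively binned successive elimination of Perchet and Rigollet (2013), and changes it in three ways. Each bin is examined before it begins. A bin is split when its comparison becomes expensive. At the scale of the delay, where splitting no longer helps, further accuracy is bought only while its price is below its value.

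Put $\Lambda=\lceil\log_2N\rceil$, $Q=\Lambda^{\beta+1}$ and

$$\sigma(h)=Q^2\max\{h^\beta,(Nh)^{-1/2}\},\qquad h_0=\max\{\tau,\lceil4Q^4\rceil/N\}.$$

The *scales* are $h_0,2h_0,4h_0,\dots,h_*$, where $h_*$ is the first of these that is at least $N^{-1/(2\beta+1)}$.

If $Q^2\tau^\beta>\frac12$, then $N\lesssim R_2$ and every policy meets the upper bound. We assume otherwise. Then, at every scale,

$$cQ^2h_*^\beta\le\sigma(h)\le\tfrac12,\qquad Nh_*^{\beta(1+a)}\le C(R_1+R_2).\tag{5}$$

For the first inequality, note that $h<h_*$ implies $h\le h_*/2<N^{-1/(2\beta+1)}$. The last inequality uses $b\le\beta$.

A *bin* of scale $h$ is an interval $J=(s,s+h]$, where $s$ is a multiple of $h$ and $4\Lambda h\le s<1$. Its *window* is $W=[s-4\Lambda h,s+h]$. Both are cut off at time 1.

A *root* is a bin that is not half of a bin at the next larger scale. The roots partition $(4\Lambda h_0,1]$. At each scale below $h_*$ there are at most $C\Lambda$ roots.

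Stage $l$ of the examination of $J$ uses the block of length $h$ beginning at $s-(4\Lambda-2l+2)h$.

> **Look-Ahead Elimination Policy**
>
> - Examine every root. Each examination begins with the set $S$ of all machines and runs through stages $l=1,2,\dots$, with accuracy $w=2^{-l}$.
> - In each stage, estimate every machine in $S$ by Lemma 1, using the stage's block and $\nu=\lceil Q^2/w^2\rceil$.
> - Remove $i$ from $S$ if $\hat f_i<\max_{j\in S}\hat f_j-2w$ throughout $W$. For the survivors, put $\hat G=\max_{i,j\in S}\sup_W|\hat f_i-\hat f_j|$. Let $z$ count the rounds of $J$ at which their two highest estimates differ by at most $2w$.
> - Apply the first rule that fits.
>   1. If $|S|=1$ or $w/2<\sigma(h)$, commit.
>   2. If $\hat G\le10w$, go to the next stage.
>   3. If $h>h_0$, split $J$ and examine its halves afresh.
>   4. If $\hat G/w^2\le w\min(z,Nw^a)$, purchase the next stage.
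>   5. Otherwise, commit.
> - In a committed bin, play the survivor with the highest estimate in every round not needed for sampling.
> - To start, use the block $(0,h_0]$ to estimate all machines with $w=\sigma(h_0)$. Follow these estimates in the free rounds of $(2h_0,4\Lambda h_0]$, and play arbitrarily in earlier free rounds.

We first check that the schedule is feasible. Consecutive stages are separated by a time $h\ge\tau$. There are at most $\Lambda$ stages, so the outcome of an examination is known by time $s-2\Lambda h$. The examinations of the two halves begin no earlier than this.

To avoid conflicts, divide the rounds into residue classes modulo $M(\Lambda+1)^2$. Reserve one class for each combination of scale, stage and machine, treating the start as stage 0. Bins of the same scale use different blocks for a given stage. Since $w\ge\sigma(h)$, we have $Nh\ge Q^4/w^2$, so each piece of a block contains at least $\nu$ rounds of each class.

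*Proof of the upper bound in Theorem 6.* The sampling times of every potential stage can be fixed in advance. Apply Lemma 1 with $A=5\Lambda$ and take a union bound. With probability at least $1-1/N$, every estimate is within $w$ of the truth throughout its window. The same holds for the starting estimates on $[0,4\Lambda h_0]$. The complementary event adds at most 1 to the regret, so we assume that these bounds hold.

A machine that is best at some point of $W$ is never removed. For a given stage, let $G^-$ be the largest value of $\sup_W|f_i-f_j|$ among the machines entering it. Playing any of them in $W$ loses at most $G^-$. The samples of the stage therefore lose $\lesssim G^-/w^2$. We call $G^-/w^2$ the *charge* of the stage.

In a committed bin, following the highest estimate loses at most $2w$ per round. It loses nothing outside the rounds counted by $z$.

Put $w_*=N^{-b/(2b+1)}$. Then

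$$R_1=Nw_*^{1+a}=w_*^{\,a-1-1/b}\ge1/w_*,\qquad h_*\ge w_*^{1/b}.\tag{6}$$

*Step 1: commitments under rule 1, and the start.* A single survivor loses nothing, so suppose $w<2\sigma(h)$.

If $h^\beta>(Nh)^{-1/2}$, then $w\lesssim h_*^\beta$. By Lemma 4(i) and (5), all such commitments together lose $\lesssim R_1+R_2$.

Otherwise $Nh\lesssim w^{-2}$. The bin then loses at most $NhG^-\lesssim G^-/w^2$, which is the charge of its last stage.

For the start, the interval $(2\tau,2h_0]$ contains $\lesssim1$ rounds. If $h_0^\beta>(Nh_0)^{-1/2}$, following the starting estimates loses $\lesssim R_1+R_2$ as above. Otherwise it loses $\lesssim1+\min(1/w,Nw^{1+a})$. Comparing $w$ with $w_*$ shows that this is $\lesssim R_1$.

It remains to bound the charges and the commitments under rule 5.

*Step 2: bins that reach rule 3, 4 or 5.* Let $g=f_i-f_j$ maximize $G=G_W$ among pairs of survivors. Since $\hat G>10w$, we have $G>8w$ and $\hat G/2\le G\le2\hat G$.

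Both machines survived. So $\hat f_i-\hat f_j$ is at least $-2w$ somewhere in $W$, and at most $2w$ somewhere in $W$. Continuity gives $\inf_W|g|\le4w$.

Also $G>8\sigma(h)$ and $|W|\le5\Lambda h$. Hence $W$ is critical for $g$. By (5), its cell has size $r\ge h_*$.

The windows of one scale form $4\Lambda+2$ families of disjoint intervals. Lemma 5(i) shows that each cell accounts for $\lesssim1$ bins over all scales. By Lemma 3, the number of bins reaching these rules is

$$\lesssim h_*^{ab-1}\le w_*^{\,a-1/b}=w_*R_1.\tag{7}$$

*Step 3: routine stages.* Call a stage *routine* if it is a first stage or is entered by rule 2. Such a stage has $G^-\le24w$.

If its charge is nonzero, then $w\ge ch^b$. This follows from $w\ge\sigma(h)$ when $\alpha\beta\le1$, and from (2) when $\alpha\beta>1$. Since also $w\ge(Nh)^{-1/2}$, we obtain $w\ge cw_*$. Each routine charge is therefore at most $C/w_*$.

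An examined bin below scale $h_*$ is either a root or half of a split bin. By (6) and (7), the routine charges of these bins total $\lesssim R_1$.

At scale $h_*$, fix $w\ge cw_*$. Apply Lemma 4(ii) with $u=h_*$ and $\delta=24w$ to each difference and each family of disjoint windows. The routine charges at accuracy $w$ total

$$\lesssim w^{a-1}/h_*\lesssim w_*^{\,a-1-1/b}=R_1.$$

There are at most $\Lambda$ accuracies.

*Step 4: purchases and commitments under rule 5.* These occur only at scale $h_0$. Take $G$ from Step 2, and put

$$X=\min\{G/w^2,\ wz,\ Nw^{1+a}\}.$$

A purchased stage has charge $4G/w^2$, which is at most $CX$ by rule 4. A commitment under rule 5 loses at most $C+C\min(wz,Nw^{1+a})$, by Lemma 4(i). Because rule 4 failed, this is at most $C(1+X)$. By (7), the additive constants total $\lesssim R_1$.

Suppose $M=2$, and take $m$ from Lemma 5(ii). The rounds counted by $z$ have $|g|\le4w$, so Lemma 2 gives

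$$z\lesssim1+Nh_0(w/G)^{1/m}.$$

Let $\theta=2m/(3m+1)$. The geometric mean of $G/w^2$ and $Nh_0w(w/G)^{1/m}$, with weights $1-\theta$ and $\theta$, does not depend on $w$. It yields

$$X\lesssim1+G^{2\theta-1}(Nh_0)^\theta,\qquad G\lesssim r^{\beta-m}h_0^m.\tag{8}$$

If $M\ge3$, use $z\le Nh_0$ instead. Lemma 5(ii) implies $G\lesssim r^{\beta-1}h_0$, so (8) holds with $\theta=2/3$ and $m=1$.

For each $m$, the cells of size $r$ therefore contribute $\lesssim E(r)$, apart from the additive constants, where

$$E(r)=r^{ab-1}\big(r^{\beta-m}h_0^m\big)^{2\theta-1}(Nh_0)^\theta.$$

If $\alpha\beta>1$, only $r=1$ occurs. If $\alpha\beta\le1$, at most $\Lambda+1$ sizes lie in $[h_*,1]$. Since $E(r)$ is proportional to a power of $r$, it is largest at an endpoint. At the lower endpoint, the inequalities $h_0\le h_*$, $\theta\ge\frac12$ and $Nh_*^{2\beta+1}\ge1$ give

$$E(h_*)\le h_*^{\alpha\beta-1-\beta}\big(Nh_*^{2\beta+1}\big)^\theta\le Nh_*^{\beta(1+\alpha)}\le C(R_1+R_2).$$

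Finally consider $r=1$. If $h_0>\tau$, then $Nh_0\lesssim1$ and $E(1)\lesssim1$. So suppose $h_0=\tau$.

For $M=2$ we have $E(1)=(N^2\tau^{m+1})^{m/(3m+1)}\le R_3$.

For $M\ge3$ we have $E(1)=\tau N^{2/3}$. By (3), this suffices when $\alpha\beta\le1$. When $\alpha\beta>1$, only $\lesssim1$ bins are involved, and each also satisfies

$$X\le\min(G/w^2,Nw^{1+a})\le\big(N^2G^{1+a}\big)^{\frac1{3+a}}\lesssim\big(N^2\tau^{1+a}\big)^{\frac1{3+a}}.$$

Thus both entries of the minimum defining $R_3$ bound the contribution. ∎

The third term is due entirely to exploration.

**Proposition 8.** *If the rewards of all machines are revealed after the delay, regret $\lesssim R_1+R_2$ is attainable.*

*Proof.* For each root, estimate all machines to accuracy $\sigma(h)$ from its first block, at no cost, and follow the highest estimate. At scale $h_*$ we have $\sigma(h_*)\lesssim h_*^\beta$, so Lemma 4(i) and (5) apply. The start and the $\lesssim1$ smaller roots are each bounded as the start was in Step 1. ∎

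### 4.3 Fixed Delays and Analytic Rewards

For fixed $\tau>0$, the term $R_2$ is linear in $N$. We now turn to rewards for which frequency can overcome a fixed delay.

Let $\mathcal A_\rho$ consist of the functions that are analytic on the strip $|\operatorname{Im}\zeta|<\rho$, real on the real line, and satisfy $|f-\frac12|\le\frac12$ on the strip. No margin condition is imposed. The rounds now continue indefinitely, and, like Slivkins and Upfal (2008), we measure the long-run rate of loss:

$$\bar R_N=\inf_{\text{policies}}\ \sup_{f_1,\dots,f_M\in\mathcal A_\rho}\ \limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{t\le H}\Big(\max_if_i(t)-f_{I_t}(t)\Big).$$

The supremum also ranges over reward distributions with these expectations. Every round is counted. In this section, constants may also depend on $\tau$, $\rho$ and the auxiliary integers $\beta$ and $m$.

**Theorem 9.** *Fix $M\ge2$ and $\tau,\rho>0$, and let $\omega=\frac2\pi\arcsin e^{-\pi\tau/(2\rho)}$. As $N\to\infty$,*

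$$\bar R_N=N^{\frac2{2+\omega}+o(1)}.$$

*If the rewards of all machines are revealed after the delay, the corresponding value is $N^{1-\omega/2+o(1)}$.*

Fractional-power error bounds for analytic extrapolation are classical; see Demanet and Townsend (2019) and Trefethen (2020). We combine them with the cost of sampling.

*Proof.* Rescaling time changes $N$ by a constant factor, so we take $\rho=\pi/2$. The map $\zeta\mapsto e^{-\zeta}$ sends the strip to the right half-plane. Define

$$\Omega(\zeta)=1-\tfrac2\pi\operatorname{Re}\arccos e^{-\zeta}.$$

This function takes values in $[0,1]$ and is harmonic off the half-line $(-\infty,0]$. It equals 1 on that half-line and 0 on the edges of the strip. Also $\Omega(\tau)=\omega$.

*Upper bound.* Let $g$ be analytic with $|g|\le1$ on the strip. Suppose $|g|\le\delta$ on $[-\sqrt{\ln N},0]$, where $1/N\le\delta\le1$. Then $|g(\zeta)e^{-\zeta^2}|$ is at most $\delta$ on the half-line and at most $e^{\pi^2/4}$ on the strip.

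The function $\ln|g(\zeta)e^{-\zeta^2}|-\Omega(\zeta)\ln\delta$ is subharmonic and bounded above on the slit strip. Its upper limit at each finite boundary point is at most $\pi^2/4$. The extended maximum principle (Ransford, 1995) gives the same bound inside. Hence

$$|g(\tau+1/N)|\le C\delta^{\Omega(\tau+1/N)}\le C\delta^\omega.\tag{9}$$

Play each machine about $n$ times per unit of time on a regular schedule. By Cauchy's estimates, the functions in $\mathcal A_\rho$ are uniformly smooth of every fixed integer order $\beta$.

In round $t$, consider the period of length $\sqrt{\ln N}$ ending at $t-\tau-1/N$. Apply Lemma 1 on subintervals of length $n^{-1/(2\beta+1)}$. Except with probability $N^{-2}$, this estimates every machine throughout the period with error $\delta/2$, where $\delta\lesssim n^{-\beta/(2\beta+1)}$.

For each machine, choose a member of $\mathcal A_\rho$ within $\delta/2$ of its estimate. In unscheduled rounds, play the machine whose chosen function is highest at $t$. By (9),

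$$\bar R_N\lesssim n+Nn^{-\omega\beta/(2\beta+1)}.$$

Take $n=N^{2/(2+\omega)}$ and let $\beta$ be arbitrarily large. Under full information, take $n=N$ and omit the sampling cost.

*Lower bound.* Let $\delta$ be a fixed negative power of $N$, and put $\mu=\frac2\pi\ln(1/\delta)$. Define

$$\phi(\zeta)=\delta\,e^{-\zeta^2}\cosh\big(\mu\arccos e^{-\zeta}\big).$$

The arccosine only changes sign across $(-\infty,0]$, so $\phi$ is analytic on the whole strip. There $|\phi(\zeta)|\le|e^{-\zeta^2}|$. For real $x$,

$$|\phi(x)|\le\delta e^{-x^2}\quad(x\le0),\qquad \phi(x)\ge\tfrac12e^{-x^2}\delta^{\Omega(x)}\quad(x>0).$$

Fix an integer $m\ge1$. Let $P\in[\ln N,\ln N+1]$ be a multiple of $1/N$. For signs $\xi_j=\pm1$, set $f_2\equiv\frac12$ and

$$f_1(t)=\tfrac12+\kappa\Big[-\sin^{2m}(\pi t/P)+\sum_{j\ge1}\xi_j\,\phi(t-jP+\tau)\Big].$$

Any further machines have expectation zero. For a small constant $\kappa$, the function $f_1$ belongs to $\mathcal A_\rho$ and takes values in $[\frac14,\frac34]$ on the real line.

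Fix $j$ and all signs except $\xi_j$. On $V_j=[jP-P/2,jP]$, the other terms of the sum are together smaller than any power of $N$. We consider three ranges of time.

- Before $V_j$, the squares of the $j$th term, summed over all rounds, total $o(1)$.
- On $[jP-P/2,jP-\tau)$, the $j$th term has modulus at most $\delta$, and machine 1 trails by at least $cP^{-2m}$.
- On $[jP-\delta^{\omega/(2m)},jP]$, the sine term is $o(\delta^\omega)$, while $\phi(t-jP+\tau)\ge c\delta^\omega$.

If the expected loss on $V_j$ under $\xi_j=-1$ is at most $P^{-2m}\delta^{-2}$, the first two statements give $\mathcal K\le C$ in Lemma 7, with $t_1=jP$. By the third statement, the expected losses on $V_j$ under the two signs therefore always sum to at least

$$c\min\big\{P^{-2m}\delta^{-2},\ N\delta^{\omega(1+1/(2m))}\big\}.$$

Now draw the signs independently and uniformly, and sum over $j$. The loss per unit of time is at most $N$, so the reverse Fatou lemma applies. It shows that $\bar R_N$ is at least $c/P$ times the displayed minimum. Take $\delta=N^{-1/(2+\omega)}$ and let $m$ be arbitrarily large.

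Under full information, Lemma 7 holds with the indicator removed, and $\mathcal K\le CN\delta^2$. The choice $\delta=N^{-1/2}$ gives the exponent $1-\omega/2$. ∎

When $\tau=0$, we can apply Theorem 6 on successive unit intervals, with $\alpha=0$ and $\beta$ arbitrarily large. This gives $\bar R_N\le N^{1/2+o(1)}$. For every $\tau>0$, the exponent in Theorem 9 exceeds $2/3$. The bandit exponent is thus discontinuous at zero delay, while the full information exponent tends to $1/2$.

## 5 Comparisons

Say that the *additive rule fails* if, along some sequence of delays, $R^*$ exceeds $R_1+R_2$ by a power of $N$. By Theorem 6 and Proposition 8, $R^*$ is then polynomially larger than the undelayed bandit regret and the delayed full information regret combined.

**Corollary 10.** *Let $C_0$ be large enough for the lower bound of Theorem 6.*

*(i) For $M\ge3$ and $\alpha\beta\le1$, the additive rule fails if and only if $\beta(1+3\alpha)>4$.*

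*(ii) For $M=2$ and $\alpha=0$, it fails if and only if $\beta>8$.*

*(iii) For $\alpha=1$ and any $M$, the minimax regret is $N^{1/3}+\sqrt{N\tau}+N\tau^{2\beta}$ up to logarithmic factors. The additive rule fails if and only if $\beta>1$.*

*Proof.* In (i), replace $R_3$ by $\tau N^{2/3}$ using (3). In both (i) and (ii), $R_3/R_1$ increases with $\tau$ and $R_3/R_2$ does not. It is therefore enough to compare the terms at $\tau=N^{-1/(2\beta+1)}$, where $R_1=R_2$.

For (i), the condition is

$$\frac23-\frac1{2\beta+1}>1-\frac{\beta(1+\alpha)}{2\beta+1},$$

which reduces to $\beta(1+3\alpha)>4$.

For (ii), the $m$th term dominates exactly when $\beta(m-1)>(m+1)^2$. Since $(m+1)^2=8(m-1)+(m-3)^2$, some $m$ satisfies this exactly when $\beta>8$.

For (iii), substitute $a=b=1$. When $M\ge3$, the entry $\tau N^{2/3}$ is the smaller one only if $\sqrt{N\tau}<N^{1/3}$, so the formula holds for every $M$. The middle term dominates for $N^{-1/3}<\tau<N^{-1/(4\beta-1)}$, a range that is nonempty exactly when $\beta>1$. ∎

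The table gives the exponent of $N$ in the minimax regret for $\alpha=0$ and $\tau=N^{-1/(2\beta+1)}$. According to the additive rule, this much delay would cost nothing.

| $\beta$ | Additive rule | Two machines | Three or more machines |
|---|---|---|---|
| 2 | 0.600 | 0.600 | 0.600 |
| 4 | 0.556 | 0.556 | 0.556 |
| 8 | 0.529 | 0.529 | 0.608 |
| 16 | 0.515 | 0.569 | 0.636 |
| $\to\infty$ | $1/2$ | $2/3$ | $2/3$ |

The results treat $M$ as fixed and do not determine the logarithmic factors. The policy of Section 4.2 is given $\beta$, $\tau$ and $a$. Suk (2024) showed that, with no delay or margin condition, the smoothness need not be known. We leave open whether this remains true with delay.
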